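# Federated Learning With Misaligned Over-the-Air Computation and Known Delays: A Delay-Uniform Convergence Bound and the Optimal High-SNR Noise Coefficient

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In misaligned over-the-air computation (OAC), the rectangular pulses of different devices reach the server with relative delays shorter than one symbol. For smooth, strongly convex losses with bounded gradient growth, Wang and Guo bounded the optimality gap of federated learning (FL) over this channel in terms of one coefficient. Its noise term grows with the packet length and is unbounded over the delays. We keep their channel, packet length, power budget and learning rate, and let the devices use the known delays and a shared random seed. First, we give a linear code whose error is below 1.361 times that of synchronous channel inversion, for all delays and every signal-to-noise ratio (SNR). This makes the convergence bound uniform in the delays and the packet length. Then, for a fixed receiver combiner and full participation, we determine the smallest coefficient attainable by any code, linear or not, in the limit of high SNR and long packets. In this limit, the worst-case cost of misalignment over all delays, gains and numbers of devices is exactly $(\pi/e)^2$, or 1.26 dB.

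**INDEX TERMS** Federated learning, over-the-air computation, symbol asynchrony, convergence bound, hybrid digital-analog coding, converse.

## I. INTRODUCTION

Federated learning trains a model on data that remain on edge devices. In each round, a parameter server (PS) needs only a weighted sum of the local gradients. Over-the-air computation obtains this sum from the superposition of simultaneous transmissions [2], [3]. When the symbol boundaries of the devices do not coincide, different gradient entries are mixed, and undoing the mixture amplifies noise. This paper asks how much of that amplification is unavoidable.

### A. RELATED WORKS AND MOTIVATIONS

Shao, Gündüz and Liew [4] formulated misaligned OAC and introduced whitened matched filtering and sampling (WMFS). They derived a maximum likelihood (ML) estimator and an aligned-sample estimator, and added Bayesian estimators in [5]. The aligned-sample estimator multiplies the noise variance by $1/(1-\tau_M)$, where $\tau_M$ is the largest delay in symbols [5, Cor. 3].

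The closest work is that of Wang and Guo [1], who combine ML estimation with scalar pre-equalizers and a receiver combiner. Their Theorem 1 bounds the optimality gap through a coefficient $\Phi$, which controls both the contraction factor and the error floor. We show in Section V that its noise term is at least of order $LM^2$ times the synchronous error, for $M$ devices and packets of length $L$. This is only partly due to the analysis: the actual error of that transceiver is also unbounded over the delays.

Unknown delays are treated in [6], [7]. In OFDM systems, timing offsets appear as subcarrier phases, which can be estimated and compensated [8]; residual errors are analyzed in [9]. Limits of optimization over a synchronous Gaussian channel appear in [10]. For the channel of [1], [4], we know of no earlier error bound within a delay-independent factor of the synchronous error, and of no matching converse over all codes.

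Several of our tools are borrowed.

- The inexact-gradient recursion comes from [1], [11].
- The spectral treatment of symbol asynchrony goes back to Verdú [12].
- The linear code combines phase compensation [8], random rotation as in [10], and classical power loading [13].
- Kochman and Zamir [14] used lattices to match a single analog source to a colored channel. Our nonlinear code has the same purpose and uses integer lifting [15].
- The converse adapts channel enhancement [16] and the conditional-independence method of [17]. It also uses a standard simplicity property of periodic Jacobi matrices [18], which we reprove.

### B. CONTRIBUTIONS

All results assume known channels and delays, a fixed combiner and a shared seed. The learning results use Assumptions 1–3 below.

- We prove the bound of [1] with a noise term that is uniform in the delays and in $L$, at every SNR. It is smaller than the noise term of [1] by a factor of at least $0.98(L+2)(M-1)^2/\tau_M$.
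- Under full participation, at high SNR and for long packets, we determine the optimal coefficient over all codes, for every profile of delays and gains.
- In that limit, equally spaced delays with equally strong devices are the worst case. Their cost increases with $M$ to $(\pi/e)^2$, and linear unbiased codes are strictly suboptimal there.

### C. ORGANIZATION

Section II gives the model and Section III the main theorem. Section IV constructs the codes. Section V compares them with [1], and Section VI concludes. Proofs are in the appendices.

### D. NOTATIONS

Vectors and matrices are bold. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\mathrm i=\sqrt{-1}$, $\mathbb Z[\mathrm i]$ for the Gaussian integers, and $\mathcal S$ for the probability simplex in $\mathbb R^M$. The frequency average of $\psi$ is $\langle\psi\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(\theta)\,d\theta$.

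## II. SYSTEM MODEL

### A. FEDERATED LEARNING MODEL

There are $M'$ devices. Device $m$ holds a fraction $a_m>0$ of the data, and $F_m$ is the average of its sample losses. The global loss is $F=\sum_{m=1}^{M'}a_mF_m$, with minimum $F^\star$. The model lies in $\mathbb R^{2L}$, which we identify with $\mathbb C^L$, where $L\ge2$.

The active devices are labeled $1,\dots,M$, with $M\ge2$. The inactive fraction of the data is $\delta=1-\sum_{m\le M}a_m$. In round $t$, device $m$ computes $\mathbf g_m=\nabla F_m(\mathbf w_t)$. The PS forms an estimate $\hat{\mathbf g}_+$ of $\mathbf g_+=\sum_{m\le M}a_m\mathbf g_m$ and sets

$$\mathbf w_{t+1}=\mathbf w_t-\eta\,\hat{\mathbf g}_+. \tag{1}$$

### B. MISALIGNED OVER-THE-AIR AGGREGATION

Device $m$ sends $x_m[0],\dots,x_m[L-1]$ on rectangular pulses of unit duration. The delays satisfy $0=\tau_1<\dots<\tau_M<\tau_{M+1}:=1$, and we put $d_k=\tau_{k+1}-\tau_k$. The PS applies a fixed unit-norm combiner $\mathbf f$, which gives the effective gains $h_m=\mathbf f^H\mathbf h_m\ne0$.

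We normalize the power limit $P_0$ to one, so that the noise level $N_0$ becomes $\sigma^2=N_0/P_0$. The WMFS samples, which are sufficient statistics [4], are

$$r_k[\ell]=\sum_{m\le k}h_mx_m[\ell]+\sum_{m>k}h_mx_m[\ell-1]+n_k[\ell] \tag{2}$$

for $1\le k\le M$ and $0\le\ell\le L$. Here $x_m[-1]=x_m[L]=0$, and the $n_k[\ell]\sim\mathcal{CN}(0,\sigma^2/d_k)$ are independent.

As in [1], [5], the gradients are centered, and their means and variances travel over an error-free control link. The centered part of $\mathbf g_m$ has $n=L-1$ coordinates in a fixed orthonormal basis. We collect them in $\mathbf u_m\in\mathbb C^n$.

*Definition 1:* A *code* consists of arbitrary measurable encoders $\mathbf g_m\mapsto\mathbf x_m$ and a decoder $\mathbf r\mapsto\hat{\mathbf g}_+$. These maps may depend on the gains, delays, control data and a shared random seed. They must satisfy $\mathbb E\|\mathbf x_m\|^2\le L$ for all inputs. The *distortion* of the code is the least $\varphi$ such that, for all inputs,

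$$\mathbb E\|\hat{\mathbf g}_+-\mathbf g_+\|^2\le\varphi\max_{m\le M}\|\mathbf g_m\|^2. \tag{3}$$

Seeds and noise are independent across rounds. In [1], the PS already feeds back pre-equalizers computed from the delays. Here the devices may use the delays themselves, but they still cannot shift their pulses.

Put $c_m=a_m^2/|h_m|^2$, $c_{\max}=\max_mc_m$ and $h_{\min}=\min_m|h_m|$. Synchronous channel inversion has distortion $\sigma^2c_{\max}$, which is our benchmark. We call the case $d_k\equiv1/M$, $c_m\equiv c_{\max}$ the *symmetric configuration*.

### C. FREQUENCY-DOMAIN FORM OF THE WMFS SAMPLES

Both the codes and the converse reduce (2) to independent channels of the form

$$R_k=\sum_{m\le k}h_mX_m+e^{-\mathrm i\theta}\sum_{m>k}h_mX_m+W_k,\qquad 1\le k\le M, \tag{4}$$

with independent $W_k\sim\mathcal{CN}(0,\sigma^2/d_k)$.

Let $0<|\theta|\le\pi$ and $\mathbf z\in\mathbb C^M$. Set $z_{M+1}=e^{-\mathrm i\theta}z_1$ and $\beta_k=(z_k-z_{k+1})/(1-e^{-\mathrm i\theta})$. Telescoping gives

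$$\sum_{k\ge m}\beta_k+e^{-\mathrm i\theta}\sum_{k<m}\beta_k=z_m.$$

Since $\mathbf z$ is arbitrary, the matrix in (4) is invertible. Thus (4) is equivalent to observing $Y_m=h_mX_m+\xi_m$ for all $m$, where $\sum_mz_mY_m=\sum_k\beta_kR_k$. The noise $\boldsymbol\xi$ is circular Gaussian, with

$$\mathbb E\Big|\sum_mz_m\xi_m\Big|^2=\sigma^2Q_\theta(\mathbf z),\qquad Q_\theta(\mathbf z)=\sum_{k=1}^M\frac{|z_k-z_{k+1}|^2}{4d_k\sin^2(\theta/2)}. \tag{5}$$

## III. LEARNING PERFORMANCE ANALYSIS

We use the assumptions of [1], except that twice differentiability is not needed.

*Assumption 1:* $F$ is $\mu$-strongly convex, with $\mu>0$.

*Assumption 2:* $\nabla F$ is $\omega$-Lipschitz.

*Assumption 3:* Every sample loss $f$ satisfies $\|\nabla f(\mathbf w)\|^2\le\alpha_1+\alpha_2\|\nabla F(\mathbf w)\|^2$ for all $\mathbf w$, where $\alpha_1,\alpha_2\ge0$.

Throughout, $\eta=1/\omega$. We say that a code *attains* $\Phi$ if

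$$\mathbb E[F(\mathbf w_t)-F^\star]\le\Psi^t\big(F(\mathbf w_0)-F^\star\big)+\frac{\alpha_1\Phi}{\omega}\sum_{s=0}^{t-1}\Psi^s,\qquad \Psi=1-\frac\mu\omega(1-2\alpha_2\Phi), \tag{6}$$

for all $t$, all $\mathbf w_0$, and all problems that satisfy Assumptions 1–3 with $2\alpha_2\Phi\le1$.

This is the form of [1, Thm. 1]. The proof there also needs $2\alpha_2\Phi\le1$, to pass from its (44) to its (45). The coefficient obtained there is

$$\Phi_{\rm WG}=\frac{N_0M\lambda_{\max}(\mathbf A)}{L\,h_{\min}^2}+4\delta^2, \tag{7}$$

where $\mathbf A$ is the ML error matrix recalled in Section V. The assumptions force $\alpha_2\ge1$, so only values $\Phi\le1/2$ are informative.

The first lemma relates $\Phi$ to the distortion in both directions.

*Lemma 1:* Consider a code with distortion at most $\varphi$.

(i) It attains $\frac12(\delta+\sqrt\varphi)^2$. If $\hat{\mathbf g}_+$ is unbiased, it attains $\frac12(\delta^2+\varphi)$.

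(ii) If $\delta=0$ and a code attains some $\Phi\le1/2$, then its distortion is at most $2\Phi$.

*Proof:* See Appendix A.

To describe the optimal distortion, define for $\boldsymbol\nu\in\mathcal S$

$$\Lambda(\theta,\boldsymbol\nu)=\inf_{\mathbf z\in(\mathbb C\setminus\{0\})^M}\frac{Q_\theta(\mathbf z)}{\prod_m|z_m|^{2\nu_m}},\qquad J(\boldsymbol\nu)=\sum_m\nu_m\ln c_m+\langle\ln\Lambda(\cdot,\boldsymbol\nu)\rangle,$$

and let

$$K=\sup_{\boldsymbol\nu\in\mathcal S}e^{J(\boldsymbol\nu)}. \tag{8}$$

The worst case is described by

$$\gamma_M(\theta)=\frac{M\sin(\theta/(2M))}{\sin(\theta/2)},\qquad \kappa_M=e^{2\langle\ln\gamma_M\rangle},\qquad \bar\kappa_M=\langle\gamma_M\rangle^2, \tag{9}$$

with $\gamma_M(0)=1$.

*Lemma 2:* We have $c_{\max}\le K\le\kappa_Mc_{\max}$, with equality on the right in the symmetric configuration. Moreover, $\kappa_M<\bar\kappa_M$, and as $M\to\infty$,

$$\kappa_M\uparrow(\pi/e)^2=1.3357\ldots,\qquad \bar\kappa_M\uparrow(4\mathsf G/\pi)^2=1.3601\ldots,$$

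where $\mathsf G$ is Catalan's constant.

*Proof:* See Appendix B.

*Lemma 3:* Fix $M$, the weights, the gains and the delays.

(i) For all $L\ge2$ and $\sigma>0$, the linear code of Section IV is unbiased and has $\varphi\le\bar\kappa_M\sigma^2c_{\max}$.

(ii) For every $\zeta>0$ there are $\sigma_0>0$ and $L_0$ such that the hybrid code of Section IV has $\varphi\le(K+\zeta)\sigma^2$ whenever $\sigma\le\sigma_0$ and $L\ge L_0$.

(iii) As $L\to\infty$ with $|\ln\sigma|/L\to0$, uniformly over all codes,

$$\varphi\ge(1-o(1))\,\frac{K\sigma^2}{1+\pi^2\sigma^2/(4h_{\min}^2)}. \tag{10}$$

*Proof:* See Appendices C and D.

We can now state the main result.

**Theorem 1:** Fix $M$, the weights, the combiner, the channels and the delays, and consider codes as in Definition 1.

**(a)** For every $L\ge2$ and $\sigma>0$, the linear code attains

$$\Phi=\tfrac12\big(\delta^2+\bar\kappa_M\sigma^2c_{\max}\big)\le\frac{\delta^2}2+0.681\,\frac{N_0}{P_0}\max_m\frac{a_m^2}{|\mathbf f^H\mathbf h_m|^2}. \tag{11}$$

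**(b)** For every $\zeta>0$, all sufficiently small $\sigma$ and all sufficiently large $L$, the hybrid code attains

$$\Phi=\tfrac12\big(\delta+\sigma\sqrt{K+\zeta}\big)^2.$$

**(c)** Let $\delta=0$, and let $\Phi^\star$ be the infimum of the values $\Phi\le1/2$ that some code attains. As $\sigma\to0$ with $\ln(1/\sigma)/L\to0$,

$$\Phi^\star=(1+o(1))\,\frac{K\sigma^2}{2}. \tag{12}$$

The maximum of $K/c_{\max}$ over delays and gains is $\kappa_M$, and $\sup_M\kappa_M=(\pi/e)^2$.

*Proof:* Parts (a) and (b) follow from Lemma 1(i), Lemma 2 and Lemma 3(i), (ii). Part (b) gives the upper bound in (12). Lemma 1(ii) and Lemma 3(iii) give the lower bound. The last statement follows from Lemma 2. ∎

*Corollary 1:* Suppose that Assumptions 1–3 hold and $\alpha_2(\delta^2+1.361\,\sigma^2c_{\max})<1$. Then, for all delays and all $L\ge2$, the linear code gives

$$\limsup_{t\to\infty}\mathbb E[F(\mathbf w_t)-F^\star]\le\frac{\alpha_1\Phi}{\mu(1-2\alpha_2\Phi)},$$

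with $\Phi$ as in (11).

*Proof:* The hypothesis gives $0\le\Psi<1$. Sum the geometric series in (6). ∎

## IV. JOINT DESIGN OF PRE-EQUALIZATION AND RECEIVER PROCESSING

### A. PROBLEM FORMULATION

Centering leaves $n=L-1$ coordinates to be sent in $L$ symbols. We use the spare symbol as a cyclic prefix, so no channel use is added.

Let $G=\max_m\|\mathbf u_m\|$. If $G=0$, the means determine $\mathbf g_+$. Otherwise, put $\mathbf U_m=\sqrt n\,\mathbf O\mathbf u_m/G$. The unitary matrix $\mathbf O$ applies shared independent random signs and then the discrete Fourier transform. Hence $\mathbb E|U_m[j]|^2=\|\mathbf u_m\|^2/G^2\le1$ for each $j$.

Device $m$ maps $\mathbf U_m$ to a vector $\mathbf X_m\in\mathbb C^n$ with $\mathbb E\|\mathbf X_m\|^2\le n$. For $0\le\ell\le n$, it sends

$$x_m[\ell]=\frac1{\sqrt n}\sum_{j=1}^ns_jX_m[j]e^{\mathrm i\theta_j\ell},\qquad \theta_j=-\pi+\frac{(2j-1)\pi}n, \tag{13}$$

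where the $s_j$ are a second set of shared independent random signs. Then $\mathbb E|x_m[\ell]|^2=\mathbb E\|\mathbf X_m\|^2/n\le1$ for every $\ell$.

The PS computes $R_k[j]=s_jn^{-1/2}\sum_{\ell=1}^nr_k[\ell]e^{-\mathrm i\theta_j\ell}$. By (2) and (13), bin $j$ is the channel (4) at $\theta_j$. The PS forms an estimate $\hat{\mathbf U}$ of $\sum_ma_m\mathbf U_m$, undoes the rotation and scaling, and restores the means. Therefore

$$\varphi\le\sup_{\text{inputs}}\frac1n\sum_{j=1}^n\mathbb E\Big|\hat U[j]-\sum_ma_mU_m[j]\Big|^2. \tag{14}$$

### B. LINEAR CODE

Define

$$\rho(\theta)^2=Q_\theta\big((e^{-\mathrm i\theta\tau_m})_m\big)=\sum_{k=1}^M\frac{\sin^2(\theta d_k/2)}{d_k\sin^2(\theta/2)},\qquad \rho(0)=1.$$

Let $\bar\rho=\frac1n\sum_j\rho(\theta_j)$ and $p_j=\rho(\theta_j)/\bar\rho$. The code is

$$X_m[j]=\sqrt{\frac{p_j}{c_{\max}}}\,\frac{a_m}{h_m}e^{\mathrm i\theta_j\tau_m}U_m[j],\qquad \hat U[j]=\sqrt{\frac{c_{\max}}{p_j}}\sum_me^{-\mathrm i\theta_j\tau_m}Y_m[j]. \tag{15}$$

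If $\theta_j=0$, the last sum is replaced by $\sum_kd_kR_k[j]$.

### C. HYBRID CODE

The power of a linear code is an arithmetic mean of squared gains. The hybrid code replaces it by a geometric mean. Each device cuts its signal space into small cells and rearranges them. At high SNR, the misalignment lets the PS identify each device's cell. The positions within the cells are still summed over the air.

Fix $\epsilon\in(0,1)$ and put $K'=Ke^{3\epsilon}$. Appendix C arranges most bins into groups of a fixed size $p$. It also constructs vectors $\mathbf z^{(1)},\dots,\mathbf z^{(p)}$ with nonzero entries such that

$$Q_\theta(\mathbf z^{(s)})\le e^\epsilon\ \text{ at the $s$-th bin of every group},\qquad \frac1p\sum_{s=1}^p\ln\frac{c_m}{|z_m^{(s)}|^2}<\ln K'\ \text{ for all }m. \tag{16}$$

Ungrouped bins use (15) with $p_j=1$. For the groups, set

$$\mathbf B_m=\operatorname{diag}_s\Big(\frac{a_m}{\sqrt{K'}\,h_mz_m^{(s)}}\Big),\qquad q_m=|\det\mathbf B_m|^{1/p},\qquad \mathbf T_m=q_m|\mathbf B_m|^{-1},$$

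where $|\mathbf B_m|$ is the entrywise modulus. By (16), $q_m<1$.

The real matrix $\mathbf T_m$ has determinant one, so it is a product of elementary shears $k_s\mapsto k_s+\alpha k_{s'}$ with $s\ne s'$. Replace each shear by $k_s\mapsto k_s+[\alpha k_{s'}]$, where $[\cdot]$ rounds to a nearest Gaussian integer. Each rounded shear is a bijection of $\mathbb Z[\mathrm i]^p$ within distance one of the exact shear. Their composition is thus a bijection $\Pi_m$ of $\mathbb Z[\mathrm i]^p$ with

$$\sup_{\mathbf k}\|\Pi_m(\mathbf k)-\mathbf T_m\mathbf k\|<\infty. \tag{17}$$

Now let $\mathbf U_m,\mathbf X_m,\mathbf Y_m\in\mathbb C^p$ denote restrictions to one group, and fix a small step $\Delta>0$. The device writes $\mathbf B_m\mathbf U_m=\Delta(\mathbf k_m+\mathbf v_m)$, where $\mathbf k_m=[\mathbf B_m\mathbf U_m/\Delta]$. It sends

$$\mathbf X_m=\Delta\big(\Pi_m(\mathbf k_m)+e^{-\epsilon}\mathbf v_m\big). \tag{18}$$

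The PS sets $\mathbf y_m=\mathbf Y_m/(h_m\Delta)$ and outputs

$$\hat{\mathbf U}=\sum_ma_m\Delta\,\mathbf B_m^{-1}\Big(\Pi_m^{-1}([\mathbf y_m])+e^\epsilon\big(\mathbf y_m-[\mathbf y_m]\big)\Big). \tag{19}$$

### D. COMPUTATIONAL COMPLEXITY

With the Fourier basis used for centering, the linear code needs $\mathcal O(ML\log L)$ operations per round. The combiner enters (11) only through $c_{\max}$, which is the objective of the synchronous design [19]. It can therefore be chosen without reference to the delays. For fixed $M$ and $\epsilon$, the hybrid code adds $\mathcal O(L)$ operations once the vectors in (16) have been found.

## V. COMPARISONS AND DISCUSSIONS

### A. COMPARISON WITH SCALAR PRE-EQUALIZATION

In [1], device $m$ multiplies its centered, weighted gradient by a scalar $b_m$. The power constraint is $v_m^2|b_m|^2\le P_0$, where $v_m^2=a_m^2\|\mathbf u_m\|^2/L$. The total ML error is $N_0\mathbf z^H\mathbf A\mathbf z$ with $z_m=1/(h_mb_m)$ [1, Lemma 2]. This identity determines the Hermitian matrix $\mathbf A$.

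*Proposition 1:* For all $\mathbf z\in\mathbb C^M$,

$$\mathbf z^H\mathbf A\mathbf z\ge\frac{L(L+2)}6\sum_{k<M}\frac{|z_k-z_{k+1}|^2}{d_k}+\frac{L-1}{2d_M}\big(|z_1|^2+|z_M|^2\big). \tag{20}$$

*Proof:* See Appendix E.

Take $z_k=(-1)^k$ and use $\sum_{k<M}1/d_k\ge(M-1)^2/\tau_M$. This gives

$$M\lambda_{\max}(\mathbf A)\ge\tfrac23L(L+2)(M-1)^2/\tau_M.$$

The theorem of [1] also assumes $|b_m|^{-2}\le\max_kv_k^2$, which together with the power constraint forces $P_0\ge1$. Then $N_0/h_{\min}^2\ge\sigma^2c_{\max}$. So whenever that theorem applies, the noise term of (7) exceeds that of (11) by a factor of at least

$$0.98\,(L+2)(M-1)^2/\tau_M.$$

For the values $L=260$, $M=4$ and $\tau_M=0.9$ used in [1], this factor is above 2500.

A sharper analysis of the same transceiver could not give (11). Take $c_m\equiv c_{\max}$ and centered gradients of unit norm. The power constraint gives $|z_m|^2\ge c_{\max}/(LP_0)$. By (20), every choice of the $b_m$ then has

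$$\varphi\ge\Big(1-\frac1L\Big)\frac{\sigma^2c_{\max}}{1-\tau_M}. \tag{21}$$

With the same parameters, this is at least $9.96\,\sigma^2c_{\max}$. The code (15) has distortion below $1.361\,\sigma^2c_{\max}$.

### B. LINEAR VERSUS NONLINEAR CODES

Call a code *linear unbiased* if, given the seed and the control data, each $\mathbf x_m$ is complex-linear in $\mathbf u_m$, and the estimate of $\sum_ma_m\mathbf u_m$ is complex-linear in the samples and exact without noise.

*Proposition 2:* In the symmetric configuration, the least value of $\varphi/(\sigma^2c_{\max})$ over linear unbiased codes tends to $\bar\kappa_M$ as $L\to\infty$, uniformly in $\sigma$.

*Proof:* See Appendix E.

Since $\kappa_M<\bar\kappa_M$, these codes are strictly suboptimal in that configuration at high SNR. Table 1 evaluates (9) and (21). No simulation is involved.

**TABLE 1.** Limiting value of $\varphi/(\sigma^2c_{\max})$ in the symmetric configuration, for long packets.

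| Class of codes | $M=2$ | $M=4$ | $M\to\infty$ |
|---|---|---|---|
| Scalar pre-equalization with ML [1] | $\ge2$ | $\ge4$ | $\infty$ |
| Best linear unbiased code, any SNR | 1.259 | 1.334 | $(4\mathsf G/\pi)^2$ |
| Best code, high SNR | 1.246 | 1.313 | $(\pi/e)^2$ |

### C. FURTHER DISCUSSION

Theorem 1(c) establishes the optimality of the coefficient in (6). Its hard instances concern the first round, have $\mu=\omega$, and use nonconvex local losses, which the assumptions allow. It does not say that every learning algorithm has an error floor. Decreasing learning rates, for example, can remove the floor [3].

At a fixed SNR, (10) still bounds every code with long packets, but we do not determine the exact optimum. The threshold $\sigma_0$ depends on the configuration and may be very small, so the linear code is the practical one. Unknown delays, other pulse shapes and receivers with several combiners are not covered.

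## VI. CONCLUSION

With known delays and a shared seed, FL over the misaligned channel obeys a convergence bound that is uniform in the delays and the packet length. For a fixed combiner, full participation, high SNR and long packets, the best coefficient in that bound is asymptotic to $K\sigma^2/2$. In this limit, misalignment costs at most $(\pi/e)^2$, and no smaller constant holds for all networks.

## APPENDIX A
## PROOF OF LEMMA 1

**(i)** Let $\mathbf e_t=\nabla F(\mathbf w_t)-\hat{\mathbf g}_+$ and $V_t=\alpha_1+\alpha_2\|\nabla F(\mathbf w_t)\|^2$. By Assumption 3, every local gradient has squared norm at most $V_t$. Hence

$$\|\nabla F(\mathbf w_t)-\mathbf g_+\|^2\le\delta^2V_t,\qquad \mathbb E\big[\|\mathbf g_+-\hat{\mathbf g}_+\|^2\mid\mathbf w_t\big]\le\varphi V_t.$$

It follows that $\mathbb E[\|\mathbf e_t\|^2\mid\mathbf w_t]\le2\Phi V_t$ for the stated values of $\Phi$. In general this is Minkowski's inequality, and in the unbiased case the cross term vanishes.

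Assumption 2 and $\eta=1/\omega$ give

$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac{\|\nabla F(\mathbf w_t)\|^2}{2\omega}+\frac{\|\mathbf e_t\|^2}{2\omega}.$$

Take expectations, and use $1-2\alpha_2\Phi\ge0$ and $\|\nabla F\|^2\ge2\mu(F-F^\star)$. This yields

$$\mathbb E[F(\mathbf w_{t+1})-F^\star]\le\Psi\,\mathbb E[F(\mathbf w_t)-F^\star]+\alpha_1\Phi/\omega.$$

Since $\Psi\ge0$, iteration proves (6).

**(ii)** Fix arbitrary $\mathbf g_1,\dots,\mathbf g_M$ and let $R=\max_m\|\mathbf g_m\|$. Since $\sum_ma_m=1$, we have $\|\mathbf g_+\|\le R$.

Let $\chi_0$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[2,\infty)$, with $0\le\chi_0'\le1$. For $\epsilon\in(0,1)$, put $\chi(\mathbf w)=\chi_0(\epsilon\ln(\epsilon/\|\mathbf w\|))$ and $\chi(\mathbf 0)=1$. Then $\chi=1$ near the origin, $\chi=0$ for $\|\mathbf w\|\ge\epsilon$, and $\|\mathbf w\|\,\|\nabla\chi(\mathbf w)\|\le\epsilon$.

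On $\mathbb R^{2L}$, define

$$F(\mathbf w)=\mathbf g_+^T\mathbf w+\frac\omega2\|\mathbf w\|^2,\qquad F_m(\mathbf w)=F(\mathbf w)+\chi(\mathbf w)(\mathbf g_m-\mathbf g_+)^T\mathbf w.$$

Give every sample of device $m$ the loss $F_m$. Then $\sum_ma_mF_m=F$, $\mu=\omega$ and $\nabla F_m(\mathbf 0)=\mathbf g_m$.

For $\|\mathbf w\|\ge\epsilon$ we have $\nabla F_m=\nabla F$. For $\|\mathbf w\|<\epsilon$,

$$\nabla F_m=(1-\chi)\mathbf g_++\chi\mathbf g_m+\omega\mathbf w+\big((\mathbf g_m-\mathbf g_+)^T\mathbf w\big)\nabla\chi.$$

In that ball, $\|\nabla F_m\|\le R+(\omega+2R)\epsilon$ and $\|\nabla F\|^2\ge\|\mathbf g_+\|^2-2\omega R\epsilon$. So Assumption 3 holds with $\alpha_2=1$ and $\alpha_1=R^2-\|\mathbf g_+\|^2+C\epsilon$, where $C$ does not depend on $\epsilon$.

Apply (6) with $\mathbf w_0=\mathbf 0$ and $t=1$. Here $\Psi=2\Phi$ and $F(\mathbf w_0)-F^\star=\|\mathbf g_+\|^2/(2\omega)$. Also, $F(\mathbf w_1)-F^\star=\|\hat{\mathbf g}_+-\mathbf g_+\|^2/(2\omega)$. Thus

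$$\mathbb E\|\hat{\mathbf g}_+-\mathbf g_+\|^2\le2\Phi(R^2+C\epsilon).$$

Letting $\epsilon\to0$ proves the claim. ∎

## APPENDIX B
## PROOF OF LEMMA 2

We first prove three facts for $0<|\theta|\le\pi$:

$$Q_\theta(\mathbf z)\ge\max_m|z_m|^2, \tag{22}$$

$$\rho(\theta)\le\gamma_M(\theta)\le\pi/2, \tag{23}$$

$$Q_\theta(\mathbf z)\ge\gamma_M(\theta)^2\|\mathbf z\|^2/M\qquad\text{if }d_k\equiv1/M. \tag{24}$$

For (22), the coefficients of Section II-C satisfy $|z_m|\le\sum_k|\beta_k|\le(\sum_k|\beta_k|^2/d_k)^{1/2}$, because $\sum_kd_k=1$.

For (23), we may take $\theta>0$. The function

$$d\mapsto\frac{\sin^2(\theta d/2)}d=\frac\theta2\int_0^1\sin(\theta d\,u)\,du$$

is concave on $[0,1]$, since $\theta\le\pi$. Jensen's inequality bounds its sum over $d_1,\dots,d_M$ by $M^2\sin^2(\theta/(2M))$. This proves $\rho\le\gamma_M$. Moreover, $\gamma_M$ increases with $M$ to $\gamma_\infty(\theta)=(\theta/2)/\sin(\theta/2)\le\pi/2$.

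For (24), the map $\mathbf z\mapsto(z_2,\dots,z_{M+1})$ is unitary, and its $M$-th power is $e^{-\mathrm i\theta}\mathbf I$. Its eigenvalues thus have the form $e^{-\mathrm i(\theta+2\pi s)/M}$ with $s\in\mathbb Z$. Each is at distance at least $2|\sin(\theta/(2M))|$ from 1. Substituting into (5) gives (24).

By (22) and (23),

$$1\le\Lambda(\theta,\boldsymbol\nu)\le\gamma_M(\theta)^2\le\pi^2/4<e. \tag{25}$$

The form $Q_\theta$ is positive definite and continuous in $\theta\ne0$. Hence $\ln\Lambda(\cdot,\boldsymbol\nu)$ is continuous away from 0. It is also bounded, so it is Riemann integrable.

Now (25) gives $c_{\max}\le K\le\kappa_Mc_{\max}$. In the symmetric configuration, take $\nu_m\equiv1/M$. Then (24) and the arithmetic-geometric mean inequality give $\Lambda\ge\gamma_M^2$, so $K=\kappa_Mc_{\max}$.

Since $\gamma_M$ is not constant, Jensen's inequality gives $\kappa_M<\bar\kappa_M$. The limits follow from monotone convergence and the classical integrals

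$$\frac2\pi\int_0^{\pi/2}\ln\frac x{\sin x}\,dx=\ln\frac\pi e,\qquad \frac2\pi\int_0^{\pi/2}\frac x{\sin x}\,dx=\frac{4\mathsf G}\pi.\qquad∎$$

## APPENDIX C
## PROOF OF LEMMA 3(i) AND (ii)

**(i)** By (15), $\mathbb E\|\mathbf X_m\|^2\le(c_m/c_{\max})\sum_jp_j\le n$. By (5), the error in bin $j$ is zero-mean Gaussian with variance $\sigma^2c_{\max}\rho(\theta_j)^2/p_j$. The same holds directly from (4) if $\theta_j=0$. So (14) gives $\varphi\le\sigma^2c_{\max}\bar\rho^2$.

Euler's sine product gives

$$\gamma_M(\theta)=\prod_{k\ge1,\ M\nmid k}\Big(1-\frac{\theta^2}{4\pi^2k^2}\Big)^{-1}.$$

Each factor is log-convex on $[-\pi,\pi]$, so $\gamma_M$ is convex. The $\theta_j$ are the midpoints of $n$ equal subintervals, and the midpoint rule underestimates the integral of a convex function. With (23), this gives $\bar\rho\le\langle\gamma_M\rangle$, which proves (i).

**(ii)** Below, $C$ denotes constants that may depend on the configuration and on $\epsilon$, but not on $\sigma$, $L$ or the gradients.

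*Step 1: Bands.* Partition $\Theta=\{\epsilon\pi\le|\theta|\le\pi\}$ into $N_b$ intervals of equal length, and choose a point $\vartheta_b$ in each. By compactness, we can take $N_b$ so large that

$$e^{-\epsilon}Q_{\vartheta_b}\le Q_\theta\le e^\epsilon Q_{\vartheta_b}$$

throughout band $b$. On that band, $\ln\Lambda$ then differs from its value at $\vartheta_b$ by at most $\epsilon$. Since $0\le\ln\Lambda\le1$, its mean over $\Theta$ exceeds $\langle\ln\Lambda\rangle$ by at most $\epsilon$. Hence, for every $\boldsymbol\nu\in\mathcal S$,

$$\sum_m\nu_m\ln c_m+\frac1{N_b}\sum_b\ln\Lambda(\vartheta_b,\boldsymbol\nu)\le\ln K+2\epsilon. \tag{26}$$

*Step 2: Construction of (16).* Let $\mathcal V\subset\mathbb R^M$ consist of the vectors with entries

$$\ln c_m-\frac1{N_b}\sum_b\ln|z_{b,m}|^2,$$

where each $\mathbf z_b$ has nonzero entries and $Q_{\vartheta_b}(\mathbf z_b)=1$. The left side of (26) equals $\inf_{\mathbf v\in\mathcal V}\boldsymbol\nu^T\mathbf v$.

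The convex hull of $\mathcal V$ must meet the open convex set $\{\mathbf v:\max_mv_m<\ln K'\}$. Otherwise, a hyperplane separates the two sets. Its normal is nonnegative, because the second set is unbounded below in each coordinate, so we may scale it into $\mathcal S$. It then satisfies $\boldsymbol\nu^T\mathbf v\ge\ln K+3\epsilon$ on $\mathcal V$, contradicting (26).

By openness, we can choose the convex combination with rational weights, of common denominator $N_r$. Listing its terms with repetition gives $p=N_bN_r$ vectors, with $N_r$ of them attached to each band. Form disjoint groups by taking $N_r$ bins from each band. Then (16) holds.

Each band contains at least $n(1-\epsilon)/N_b-1$ bins. If we form as many groups as possible, at most $\epsilon n+N_b+p$ bins remain ungrouped.

*Step 3: Power.* By (17) and (18), $\|\mathbf X_m-\mathbf T_m\mathbf B_m\mathbf U_m\|\le C_0\Delta$, where $C_0$ does not depend on $\Delta$. Every diagonal entry of $\mathbf T_m\mathbf B_m$ has modulus $q_m$. So, in each group,

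$$(\mathbb E\|\mathbf X_m\|^2)^{1/2}\le q_m\sqrt p+C_0\Delta.$$

Since $q_m<1$, we can fix $\Delta$, independently of $\sigma$ and $L$, so that this is at most $\sqrt p$ for all $m$. Ungrouped bins use power at most one. The power constraint therefore holds.

*Step 4: Error.* By (18) and (19), the error in one group is

$$\hat{\mathbf U}-\sum_ma_m\mathbf U_m=e^\epsilon\sum_m\frac{a_m}{h_m}\mathbf B_m^{-1}\boldsymbol\xi_m+\sum_ma_m\Delta\,\mathbf B_m^{-1}\mathbf E_m, \tag{27}$$

where

$$\mathbf E_m=\Pi_m^{-1}([\mathbf y_m])-\mathbf k_m-e^\epsilon\big([\mathbf y_m]-\Pi_m(\mathbf k_m)\big).$$

Entry $s$ of the first term in (27) is $e^\epsilon\sqrt{K'}\sum_mz_m^{(s)}\xi_m[s]$. By (5) and (16), its variance is at most $e^{6\epsilon}K\sigma^2$.

If $\|\boldsymbol\xi_m\|<|h_m|\Delta(1-e^{-\epsilon})/2$, then $[\mathbf y_m]=\Pi_m(\mathbf k_m)$, and so $\mathbf E_m=\mathbf 0$. In every case, $\|[\mathbf y_m]-\Pi_m(\mathbf k_m)\|\le C(1+\|\boldsymbol\xi_m\|)$. By (17), $\Pi_m^{-1}$ is within bounded distance of $\mathbf T_m^{-1}$, so also $\|\mathbf E_m\|\le C(1+\|\boldsymbol\xi_m\|)$. Together, these facts give $\|\mathbf E_m\|\le C\|\boldsymbol\xi_m\|^2$.

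The forms $Q_\theta$ are uniformly bounded on $\Theta$, so $\mathbb E\|\mathbf E_m\|^2\le C\sigma^4$. By (23), each ungrouped bin has error variance at most $\pi^2\sigma^2c_{\max}/4$. Thus (14) and Minkowski's inequality yield

$$\frac\varphi{\sigma^2}\le\big(e^{3\epsilon}\sqrt K+C\sigma\big)^2+\frac{\pi^2}4\Big(\epsilon+\frac Cn\Big)c_{\max}.$$

Choose first $\epsilon$, then $\sigma_0$ and $L_0$, so that the right side is at most $K+\zeta$. ∎

## APPENDIX D
## PROOF OF LEMMA 3(iii)

We remove part of the noise so that the devices see independent channels. The following lemma shows that this can be done without losing the constant $K$.

*Lemma 4:* Let $0<|\theta|<\pi$, and let $\boldsymbol\nu\in\mathcal S$ have positive entries. There are $\lambda_m\in(0,\pi^2/4]$ such that

$$Q_\theta(\mathbf z)\ge\sum_m\lambda_m|z_m|^2\ \text{ for all }\mathbf z,\qquad \prod_m(\lambda_m/\nu_m)^{\nu_m}\ge\Lambda(\theta,\boldsymbol\nu). \tag{28}$$

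*Proof:* Write $Q_\theta(\mathbf z)=\mathbf z^H\mathbf H\mathbf z$, where $\mathbf H\succ0$ by (22). Let $\mathbf Z$ maximize $\sum_m\nu_m\ln Z_{mm}$ over the compact convex set $\{\mathbf Z\succeq0:\operatorname{Tr}(\mathbf{HZ})=1\}$. Its diagonal entries are positive. Put $\lambda_m=\nu_m/Z_{mm}$.

For $\mathbf z\ne\mathbf 0$, the derivative of the objective at $\mathbf Z$ toward $\mathbf z\mathbf z^H/Q_\theta(\mathbf z)$ is nonpositive. This is the first inequality in (28). Applying it to $z_m=e^{-\mathrm i\theta\tau_m}$ and using (23) gives $\lambda_m\le\pi^2/4$.

The matrix $\mathbf H'=\mathbf H-\operatorname{diag}(\boldsymbol\lambda)$ is positive semidefinite, and $\operatorname{Tr}(\mathbf H'\mathbf Z)=0$. Hence the range of $\mathbf Z$ lies in $\ker\mathbf H'$. We show that this kernel has dimension at most one.

Extend a kernel vector to all integers $k$ by $z_{k+M}=e^{-\mathrm i\theta}z_k$, and extend $d_k$ and $\lambda_k$ periodically. By (5), the extension solves the real recurrence

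$$\frac{z_k-z_{k+1}}{d_k}+\frac{z_k-z_{k-1}}{d_{k-1}}=4\sin^2(\theta/2)\,\lambda_kz_k.$$

A kernel of dimension two or more would contain a nonzero vector with $z_1=0$. The recurrence forces $z_2\ne0$, so we may scale to $z_2=1$. Then every $z_k$ is real. But $z_{M+2}=e^{-\mathrm i\theta}$ is not real, which is a contradiction.

Therefore $\mathbf Z=\mathbf z\mathbf z^H$, where $\mathbf z$ has nonzero entries and $Q_\theta(\mathbf z)=1$. It follows that

$$\Lambda(\theta,\boldsymbol\nu)\le\prod_m|z_m|^{-2\nu_m}=\prod_m(\lambda_m/\nu_m)^{\nu_m}.\qquad∎$$

Now fix any code and any $\boldsymbol\nu\in\mathcal S$ with positive entries. Let $L\ge3$, $n_+=L+1$ and $n_-=L-2$.

*Step 1: Inputs.* Take gradients with zero means, and let the $\mathbf u_m$ be independent and uniform on the unit sphere of $\mathbb C^n$. The control data are then constant. By (3), $\varphi$ is at least the mean squared error under this distribution. Let $S$ denote the seed.

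*Step 2: Transform.* Apply the unitary transform with kernel $n_+^{-1/2}e^{-\mathrm i\theta_j\ell}$ to (2), where $0\le\ell\le L$ and now

$$\theta_j=-\pi+\frac{(2j-\frac12)\pi}{n_+},\qquad 1\le j\le n_+.$$

These frequencies avoid $0$ and $\pm\pi$. Since $x_m[-1]=x_m[L]=0$, we obtain exactly the channels (4), with independent noise across $j$. The powers $P_{m,j}=\mathbb E|X_m[j]|^2$ satisfy $\sum_jP_{m,j}\le L<n_+$.

*Step 3: Enhancement.* Let $\lambda_{m,j}$ be given by Lemma 4 at $\theta_j$. By (5) and (28), we may write $\xi_m[j]=\xi'_m[j]+\xi''_m[j]$. Here the $\xi'_m[j]\sim\mathcal{CN}(0,\sigma^2\lambda_{m,j})$ are mutually independent, and $\boldsymbol\xi''$ is independent of them, the inputs and the seed.

Giving the PS the observations $\mathbf Y'_m=h_m\mathbf X_m+\boldsymbol\xi'_m$ cannot increase its minimum error. Given $S$, the pairs $(\mathbf u_m,\mathbf Y'_m)$ are independent across $m$. So the $\mathbf u_m$ remain independent given $S$ and all the observations, and their conditional variances add. Let $D_m=\mathbb E\|\mathbf u_m-\mathbb E[\mathbf u_m\mid\mathbf Y'_m,S]\|^2$. Then

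$$\varphi\ge\sum_ma_m^2D_m\ge\prod_m\big(a_m^2D_m/\nu_m\big)^{\nu_m}, \tag{29}$$

where the second step is the weighted arithmetic-geometric mean inequality.

*Step 4: Information.* Let $I_m=I(\mathbf u_m;\mathbf Y'_m\mid S)$. The Gaussian maximum-entropy bound and the concavity of the logarithm give

$$I_m\le\sum_j\ln\Big(1+\frac{|h_m|^2P_{m,j}}{\sigma^2\lambda_{m,j}}\Big)\le n_+\ln\Big(|h_m|^2+\frac{\pi^2\sigma^2}4\Big)-\sum_j\ln(\sigma^2\lambda_{m,j}).$$

By (28), it follows that $\sum_m\nu_mI_m\le n_+B$, where

$$B=\sum_m\nu_m\ln\frac{|h_m|^2+\pi^2\sigma^2/4}{\nu_m\sigma^2}-\frac1{n_+}\sum_j\ln\Lambda(\theta_j,\boldsymbol\nu).$$

The squared moduli of the entries of $\mathbf u_m$ are uniform on a simplex, and their phases are independent and uniform. Hence the first $n_-=n-1$ entries are uniform on the unit ball of $\mathbb C^{n_-}$. Their differential entropy is $\ln(\pi^{n_-}/n_-!)$. Conditioning on $(\mathbf Y'_m,S)$ lowers it by at most $I_m$. The conditional entropy is also at most $n_-\ln(\pi eD_m/n_-)$, by the maximum-entropy bound. Therefore

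$$D_m\ge\frac{n_-}{e\,(n_-!)^{1/n_-}}\,e^{-I_m/n_-}. \tag{30}$$

The prefactor tends to one by Stirling's formula.

*Step 5: Limit.* Combining (29) and (30) gives

$$\ln\varphi\ge\sum_m\nu_m\ln\frac{a_m^2}{\nu_m}-\Big(1+\frac3{n_-}\Big)B-o(1).$$

By (25), $B=\mathcal O(1+|\ln\sigma|)$, so $B/n_-\to0$. The average over $j$ in $B$ is a Riemann sum for $\langle\ln\Lambda\rangle$. Hence

$$\ln\frac\varphi{\sigma^2}\ge J(\boldsymbol\nu)-\ln\Big(1+\frac{\pi^2\sigma^2}{4h_{\min}^2}\Big)-o(1),$$

and the $o(1)$ term does not depend on the code.

Finally, $\ln\Lambda$ is an infimum of affine functions of $\boldsymbol\nu$, so $J$ is concave. It is also finite on $\mathcal S$. Its supremum over vectors with positive entries therefore equals $\ln K$. This proves (10). ∎

## APPENDIX E
## PROOFS OF PROPOSITIONS 1 AND 2

*Proposition 1.* Index the symbols by $1,\dots,L$ and the samples by $1,\dots,L+1$, as in [1]. By continuity, we may assume that $\mathbf z$ has nonzero entries. The ML estimate of the $\ell$-th sum has the form $\sum_{k,j}\beta_k[j]r_k[j]$, with variance $N_0\sum_{k,j}|\beta_k[j]|^2/d_k$. It is exact without noise for arbitrary symbols, so

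$$\sum_{k\ge m}\beta_k[j]+\sum_{k<m}\beta_k[j+1]=z_m\mathbf 1_{j=\ell},\qquad 1\le m\le M,\quad 1\le j\le L.$$

For $k<M$, subtracting the equation for $m=k+1$ from that for $m=k$ gives

$$\beta_k[j]-\beta_k[j+1]=(z_k-z_{k+1})\mathbf 1_{j=\ell}.$$

The equation for $m=1$ then shows that $\beta_M[\ell]-\beta_M[j]$ equals $z_1$ for $j<\ell$, and equals $z_M$ for $\ell<j\le L$.

Any $N$ complex numbers satisfy $\sum_j|y_j|^2\ge\frac1N\sum_{j<j'}|y_j-y_{j'}|^2$. Hence

$$\sum_{j=1}^{L+1}|\beta_k[j]|^2\ge\frac{\ell(L+1-\ell)}{L+1}|z_k-z_{k+1}|^2\qquad(k<M),$$

$$\sum_{j=1}^{L}|\beta_M[j]|^2\ge\frac{(\ell-1)|z_1|^2+(L-\ell)|z_M|^2}L.$$

Divide by $d_k$ and sum over $k$ and $\ell$. Since $\sum_\ell\ell(L+1-\ell)=L(L+1)(L+2)/6$, we obtain (20). ∎

*Proposition 2.* The upper bound is Lemma 3(i). For the lower bound, let $L\ge3$, fix zero means and unit norms, and use the transform of Appendix D.

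Given the seed, write $\mathbf X_m=\mathbf C_m\mathbf u_m$ with $\mathbf C_m\in\mathbb C^{(n+2)\times n}$. Write the estimate as $\sum_m(a_m/h_m)\mathbf R_m\mathbf Y_m$. Exactness gives $\mathbf R_m\mathbf C_m=\mathbf I_n$. Summing the power constraint over an orthonormal basis gives $\mathbb E\|\mathbf C_m\|_F^2\le nL$.

Let $\boldsymbol\Gamma=\operatorname{diag}_j(\gamma_M(\theta_j))$. Applying (5) and (24) to each output entry and each bin gives

$$\varphi\ge\frac{\sigma^2c_{\max}}M\sum_m\mathbb E\|\mathbf R_m\boldsymbol\Gamma\|_F^2.$$

Let $\mathbf V$ have $n$ orthonormal rows that span the row space of $\mathbf R_m$. Then $\mathbf V\mathbf C_m\mathbf R_m=\mathbf V$. This row space has codimension two, and $\boldsymbol\Gamma\preceq(\pi/2)\mathbf I$. So, by the Cauchy–Schwarz inequality,

$$0<\operatorname{Tr}\boldsymbol\Gamma-\pi\le\operatorname{Tr}(\mathbf V\boldsymbol\Gamma\mathbf V^H)=\operatorname{Tr}(\mathbf V\mathbf C_m\mathbf R_m\boldsymbol\Gamma\mathbf V^H)\le\|\mathbf C_m\|_F\|\mathbf R_m\boldsymbol\Gamma\|_F.$$

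Jensen's inequality over the seed now gives

$$\frac\varphi{\sigma^2c_{\max}}\ge\frac{(\operatorname{Tr}\boldsymbol\Gamma-\pi)^2}{nL}.$$

The right side does not depend on $\sigma$ and tends to $\langle\gamma_M\rangle^2=\bar\kappa_M$. ∎
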